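# The Number of Decoding Orders Needed in MIMO Power Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fast fading multiple access channel with $K$ selfish users, $n_t\ge2$ antennas per user and $n\ge2$ receive antennas. The receiver applies successive interference cancellation in a random order, announced by a coordination signal whose law is fixed independently of the channel statistics. We study the gap between the sum-capacity and the equilibrium sum-rate, in the worst case over Gaussian unitary-independent-unitary channels with a common receive eigenbasis. The following bounds hold up to an additive term $O(n\ln(nn_t))$. In the space-time power allocation game, the gap of every law lies between $(n-1)\ln r$ and $n\ln r$, where $r$ is the largest expected number of records that the law produces. For the best law on $m$ orders, $\ln r\sim\ln(K/m+\ln K)$. In the spatial game, the best gap with $m$ orders is $n\min\{1,(n-1)/m\}\ln K$, within a factor of four. For fixed numbers of antennas, the spatial game therefore needs $\log_2\ln K+O(1)$ coordination bits to keep the gap bounded. In the space-time game no such signal keeps it bounded, and reaching the best order of growth, $\ln\ln K$, takes $(1-o(1))\log_2K$ bits. As a consequence, the Braess paradox between the two games can be as large as $(n-1-o(1))\ln K$ nats.

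## I. Introduction

This paper is about the uplink of a network in which each mobile station chooses its own power allocation (PA) to maximize its own Shannon rate. When the base station applies successive interference cancellation (SIC), the best PA of a user depends on who is decoded after him. The decoding order is therefore announced by a coordination signal. We ask how small the resulting sum-rate loss can be made, and how many different orders are needed to get there.

The influence of the decoding order on selfish users was studied in [3] for fading multiple access channels (MAC) with channel state information at the transmitters. For static multi-antenna channels, the equilibrium under one fixed order is the outcome of one pass of iterative water-filling. It is shown in [4] to be within $(K-1)/2$ nats of the sum-capacity per real output dimension. Braess paradoxes caused by better radio technology are quantified in [5], in a different interference model.

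The closest works are those of Belmega, Lasaulce and Debbah [2] and of Belmega, Lasaulce, Debbah, Jungers and Dumont [1]. Reference [2] introduces the random coordination signal for two users and notes that it costs up to $\log_2K!$ bits per draw. It also defines the *spatial* game, in which the power constraint holds for each order. Reference [1] treats $K$ users and the *space-time* game, in which the constraint holds on average over the orders. It studies the existence and uniqueness of the Nash equilibrium (NE), and its efficiency at extreme signal-to-noise ratios. Its two-user simulations show a very small loss. They also show a Braess paradox: the spatial game does slightly better, although its strategy sets are smaller. Neither work bounds the loss uniformly over the channels or considers signals with fewer values.

Replacing a uniformly random order by a small family of orders is a known theme in online algorithms. Kesselheim, Kleinberg and Niazadeh [6] showed that entropy $\Theta(\log\log K)$ is necessary and sufficient for the secretary problem; see also [7], [8] and the min-wise independent families of [9]. We borrow from [6] the idea of fixing a random sample of about $\log K$ orders. The property we need is different, since it must control sets of users of every size. The fact that a random order limits a sum of online leverage scores [10] is a relative of our bound on the users' power prices.

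To our knowledge, the following results are new.

(i) For *every* law of the signal, the worst-case loss of the space-time game is determined by one combinatorial parameter, within a factor $n/(n-1)$ and an additive term independent of $K$ (Theorem 1). In particular, no law removes a loss of order $\ln\ln K$.

(ii) We find the trade-off between the loss and the number of orders in that game (Theorem 2).

(iii) We find the same trade-off in the spatial game, within a factor of four and the same additive term (Theorems 3 and 4). Exponentially fewer orders suffice there.

(iv) The Braess paradox observed in [1] can grow like $\ln K$ (Corollary 2).

All these results concern the model of [1], the additive loss, and laws chosen before the channel statistics are known.

The paper is organized as follows. Sec. II presents the model and the tools. The space-time game is analyzed in Sec. III and the spatial game in Sec. IV. Sec. V compares the two, and Sec. VI concludes. The lemmas are proven in the appendices.

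## II. System Model

There are $K\ge2$ users with $n_t\ge2$ antennas each, and $n=n_r\ge2$ receive antennas. Rates are in nats. The receiver knows the channel matrices and the users know their statistics.

As in [1], the matrices follow the unitary-independent-unitary model [11] with a common receive eigenbasis. We remove the unitary factors and absorb the noise level and the power budgets into the variances. The $n\times n_t$ matrices $\mathbf H_k$ are then independent, with independent entries
$$H_k(u,a)\sim\mathcal{CN}(0,\sigma_k(u,a)),\qquad\sigma_k(u,a)\ge0 .$$
A *channel* is any such array $\sigma$. We write $\mathbf h_{k,a}$ for column $a$ of $\mathbf H_k$, and set
$$g_k(u)=\max_a\sigma_k(u,a),\qquad f(x)=\frac{x}{1+x},\qquad \eta=7n\ln(8nn_t).$$

The decoding order $\pi$ has law $p$ and is independent of the fading. Orders of probability zero are ignored. We write $j\prec k$, and call $j$ an *interferer* of $k$, if $j$ is decoded after $k$. User $k$ chooses a covariance matrix $\mathbf Q_k^\pi\succeq0$ for each order. Let
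$$\mathbf B_k^\pi=\mathbf I+\sum_{j\preceq k}\mathbf H_j\mathbf Q_j^\pi\mathbf H_j^H,\qquad
R_k^\pi=\mathbb E\ln|\mathbf B_k^\pi|-\mathbb E\ln|\mathbf B_k^\pi-\mathbf H_k\mathbf Q_k^\pi\mathbf H_k^H| .$$
The utility of user $k$ is $\sum_\pi p_\pi R_k^\pi$. The two games differ in their constraints:
$$\text{space-time (ST): }\sum_\pi p_\pi\mathrm{Tr}\,\mathbf Q_k^\pi\le1,\qquad
\text{spatial (S): }\mathrm{Tr}\,\mathbf Q_k^\pi\le1\ \text{ for all }\pi .$$
Let $\mathbf B^\pi$ be the matrix $\mathbf B_k^\pi$ of the user decoded first. The sum-rate is $\sum_\pi p_\pi\mathbb E\ln|\mathbf B^\pi|$, and the sum-capacity is
$$C_{\rm sum}=\max_{\boldsymbol\Omega_k\succeq0,\ \mathrm{Tr}\,\boldsymbol\Omega_k\le1}\mathbb E\ln\Big|\mathbf I+\sum_k\mathbf H_k\boldsymbol\Omega_k\mathbf H_k^H\Big| .$$

For diagonal strategies $\mathbf Q_k^\pi=\mathrm{Diag}(q_k^\pi(a))$, define
$$d_k^\pi(a)=\frac{\partial R_k^\pi}{\partial q_k^\pi(a)}=\mathbb E\big[\mathbf h_{k,a}^H(\mathbf B_k^\pi)^{-1}\mathbf h_{k,a}\big],\qquad
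s_k^\pi=\sum_aq_k^\pi(a)d_k^\pi(a).$$
We have $s_k^\pi\le n$ because $\mathbf B_k^\pi\succeq\mathbf H_k\mathbf Q_k^\pi\mathbf H_k^H$, and $s_k^\pi\le R_k^\pi$ by concavity. The superscript $\pi$ is dropped when the order is fixed.

**Lemma 1** *[Equilibrium conditions]*

*(i) Each game has a diagonal NE. All its equilibria have the same sum-rate $R^{\rm NE}$, and $R^{\rm NE}\le C_{\rm sum}$.*

*(ii) At a diagonal NE there are prices $\lambda_k^\pi\ge0$ such that $d_k^\pi(a)\le\lambda_k^\pi$, with equality if $q_k^\pi(a)>0$. In the spatial game, $\lambda_k^\pi=s_k^\pi$. In the space-time game, $\lambda_k^\pi=\lambda_k=\sum_{\pi'} p_{\pi'}s_k^{\pi'}$ does not depend on $\pi$, and it is positive unless $\sigma_k=0$.*

*(iii) At such an NE, for every order,*
$$C_{\rm sum}-\mathbb E\ln|\mathbf B^\pi|\le n\ln\Big(1+\frac1n\sum_k\lambda_k^\pi\Big).\tag{1}$$

The proof is in Appendix A. From now on, NE means diagonal NE. For $X\in\{\mathrm{ST},\mathrm S\}$, the quantities we study are
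$$\Delta^X(p)=\sup_\sigma\big(C_{\rm sum}-R^{\rm NE}\big),\qquad
\Delta^X_m=\inf_{|\mathrm{supp}\,p|\le m}\Delta^X(p).$$

The next three lemmas, proven in Appendix B, deal with the fading.

**Lemma 2** *[Many weak signals] Let $\mathbf X$ have $n$ rows and independent centered circular Gaussian entries, and let $\mathbf B\succeq\mathbf I+\mathbf X\mathbf X^H$. Suppose that entry $(u,j)$ has variance at least $c_j$, where $0\le c_j\le c$ and $\sum_jc_j>nc$. Then*
$$\mathbb E[\mathbf B^{-1}]_{uu}\le\Big(\sum_jc_j-nc\Big)^{-1}.$$
*If the hypothesis holds for every $u$, then $\mathbb E\ln|\mathbf B|\ge n\ln(\sum_jc_j-nc)$.*

**Lemma 3** *[Marginal rates] Fix a diagonal profile, an order and a user $k$, and let $\varphi_u(x)=\mathbb Ef(x[\mathbf B_k^{-1}]_{uu})$. Then*
$$\varphi_u(q\,\sigma_k(u,a))\le2q\,d_k(a)\quad\text{for all }q\ge q_k(a),\tag{2}$$
$$s_k\le7\sum_a\sum_u\varphi_u(q_k(a)\sigma_k(u,a)).\tag{3}$$

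**Lemma 4** *[Strong users] Let $\mathbf B\succeq\mathbf I$ be random with $\mathbb E\ln|\mathbf B|<\infty$, and let $w_k>0$ be weights. For each $u$, let $\mathcal A_u$ be a set of $n+1$ users and let $\gamma_u=\min_{k\in\mathcal A_u}g_k(u)/w_k$. Suppose that $\mathbb E\,\mathrm{Tr}(\mathbf B^{-1}\mathbf H_k\mathbf H_k^H)\le\theta w_k$ for all $k\in\mathcal A=\bigcup_u\mathcal A_u$. Then $\mathbf G=\sum_{k\in\mathcal A}\mathbf H_k\mathbf H_k^H/w_k$ satisfies*
$$\mathbb E\ln|\mathbf B+\mathbf G|\le\mathbb E\ln|\mathbf B|+n\ln(1+(n+1)\theta),\qquad
\gamma_u\,\mathbb E[(\mathbf B+\mathbf G)^{-1}]_{uu}\le1 .$$

Two elementary facts will also be used. For $\mathbf B\succ0$ and diagonal $\mathbf D\succeq0$, Hadamard's inequality gives
$$\ln|\mathbf B+\mathbf D|\le\ln|\mathbf B|+\sum_u\ln\big(1+D_u[\mathbf B^{-1}]_{uu}\big).\tag{4}$$
Next, let $h\sim\mathcal{CN}(0,v)$ be independent of $Y>0$, with $\mathbb EY\le v/8$. The variable $|h|^2/v$ stochastically dominates a uniform variable on $[0,1]$. By convexity in $Y$,
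$$\mathbb Ef\Big(\frac{|h|^2}{2Y}\Big)\ge\int_0^1f(4x)\,dx=1-\frac{\ln5}{4}>\frac12 .\tag{5}$$

## III. Space-Time Power Allocation

A *ranking* is a total order on the users. Given a ranking and a decoding order, a user is a *record* if he outranks all his interferers. The *record number* of a law is
$$r(p)=\max_{\text{rankings}}\ \mathbb E_{\pi\sim p}[\text{number of records}].$$
It equals $K$ for a fixed order and $\sum_{l\le K}1/l$ for the uniform law.

**Theorem 1** *[Loss of an arbitrary law] For every law $p$,*
$$(n-1)\ln\frac{r(p)}{16n}\le\Delta^{\rm ST}(p)\le n\ln r(p)+\eta .$$

*Proof of the lower bound.* Write $r=r(p)$. We may assume $r\ge16n$. Take a ranking that attains $r$, and let $t(k)\in\{1,\dots,K\}$ be the rank of user $k$, with $K$ the highest. Set
$$\sigma_k(1,1)=9^{t(k)},\qquad\sigma_k(u,2)=1/n\quad(u\ge2),$$
and let all other variances be zero. We choose the budgets afterwards, so that every price equals one.

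Put $h_k=H_k(1,1)$. For each order, starting with the user decoded last, let $q_k^\pi$ be the maximizer over $q\ge0$ of
$$\mathbb E\ln(Y+q|h_k|^2)-q,\qquad Y=1+\sum_{j\prec k}q_j^\pi|h_j|^2 .$$
The derivative of the first term is less than $1/q$, so $q_k^\pi\le1$. If $k$ is a record, then $\mathbb EY\le9^{t(k)}/8$. By (5) that derivative exceeds one at $q=1/2$, so $q_k^\pi\ge1/2$.

Give user $k$ the budget $P_k=\sum_\pi p_\pi q_k^\pi$. Replacing $\sigma_k$ by $P_k\sigma_k$ would restore unit budgets. We have $P_k\le1$ and $\sum_kP_k\ge r/2$.

Consider the profile that puts power $q_k^\pi$ on antenna 1 and nothing elsewhere. The marginal rate of antenna 2 is $(n-1)/n<1$. The profile thus satisfies the Kuhn-Tucker conditions with $\lambda_k=1$, and it is an NE by concavity.

Now let each user put $P_k/2$ on each of the first two antennas. The received covariance is block diagonal. By concavity, its first coordinate contributes at least $R^{\rm NE}-\ln2$. For the other $n-1$ coordinates, apply Lemma 2 with $c_k=P_k/(2n)$ and $c=1/(2n)$. They contribute at least
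$$(n-1)\ln\frac{r/2-n}{2n}\ge(n-1)\ln\frac r{8n}.$$
Hence $C_{\rm sum}-R^{\rm NE}\ge(n-1)\ln(r/(16n))$. ∎

*Proof of the upper bound.* Fix a channel and an NE. Discard the users with $\sigma_k=0$, which does not increase the record number. By (1), it suffices to bound $\sum_k\lambda_k=\mathbb E_\pi\sum_ks_k^\pi$.

For each $u$, rank the users by $g_k(u)/\lambda_k$, breaking ties by index. These $n$ rankings do not depend on $\pi$. Call a user *leading* if, in at least one of them, at most $n$ of his interferers outrank him. Let $\ell(\pi)$ be the number of leading users.

*There are few leading users.* We use the sampling argument of Clarkson and Shor [12]. Fix $u$ and keep each user independently with probability $1/(n+1)$. A user outranked by at most $n$ interferers is a record of the sample with probability at least $1/(e(n+1))$. The records of the sample are also records of the ranking in which the sample is moved to the top. Their expected number is therefore at most $r(p)$. Summing over $u$ gives
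$$\mathbb E_\pi\,\ell(\pi)\le e\,n(n+1)\,r(p).\tag{6}$$

*The other users contribute little.* Fix $\pi$ and list the users in increasing order for $\prec$. The first one is leading, so the non-leading users form at most $\ell(\pi)$ runs of consecutive users.

Consider one run. Let $z$ be the sum of its $s_k$, and let $\mathbf B$ be the matrix $\mathbf B_j$ of the user just before it. Let $\mathcal A_u$ consist of the $n+1$ highest users in ranking $u$ among those listed before the run. By induction along the run, every user of the run is outranked in ranking $u$ by all of $\mathcal A_u$.

Apply Lemma 4 with $w_k=\lambda_k$. Lemma 1(ii) allows $\theta=n_t$. Users of the run satisfy $g_k(u)\le\gamma_u\lambda_k$ and $s_k=\lambda_k\mathrm{Tr}\,\mathbf Q_k$. Hence the matrix $\mathbf A=\sum_{k\in\text{run}}\mathbf H_k\mathbf Q_k\mathbf H_k^H$ has
$$\mathbb E\mathbf A\preceq z\,\mathrm{Diag}(\gamma_u).$$
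It is also independent of $(\mathbf B,\mathbf G)$. Using $s_k\le R_k$, Jensen's inequality, (4) and Lemma 4,
$$\begin{aligned}
z&\le\mathbb E\ln|\mathbf B+\mathbf A|-\mathbb E\ln|\mathbf B|\\
&\le\mathbb E\ln|\mathbf B+\mathbf G+z\,\mathrm{Diag}(\gamma_u)|-\mathbb E\ln|\mathbf B|\\
&\le n\ln(1+(n+1)n_t)+n\ln(1+z).
\end{aligned}$$
Since $n\ln(1+z)\le n\ln(2n)+(1+z)/2-n$, it follows that $z+n\le2n\ln(4n^2n_t)$.

Each leading user has $s_k\le n$. Thus $\sum_ks_k^\pi\le2n\ln(4n^2n_t)\,\ell(\pi)$, and (6) gives
$$1+\frac1n\sum_k\lambda_k\le9n^2\ln(4n^2n_t)\,r(p)\le(8nn_t)^7r(p).$$
The claim follows from (1). ∎

*The best law on $m$ orders.* It remains to minimize the record number. Set
$$b=\lceil K/m\rceil,\qquad\omega=b+\ln K .$$

**Lemma 5** *[Smallest record number] Every law on at most $m$ orders has $r(p)\ge\omega/3$. Some law on at most $m$ orders has $r(p)\le6\,\omega\ln^2(eb)$.*

The proof is in Appendix C. Combining it with Theorem 1 gives the trade-off.

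**Theorem 2** *[Space-time game with $m$ orders] For every $m\ge1$,*
$$(n-1)\ln\frac{\omega}{48n}\le\Delta^{\rm ST}_m\le n\ln\big(6\,\omega\ln^2(eb)\big)+\eta .$$

## IV. Spatial Power Allocation

In the example of Sec. III, a user spends much of his budget in the orders where he is a record. One order of probability $1/m$ can then cause a loss of order $\ln(K/m)$. In the spatial game power cannot be moved between orders, so a bad order counts only in proportion to its probability. Several orders can, however, be made bad at once. Set
$$\kappa=n\min\Big\{1,\frac{n-1}{m}\Big\}.$$

**Theorem 3** *[Converse] Let $1\le J\le n/2$, and let $p_{[J]}$ be the total probability of the $J$ most likely orders. Then*
$$\Delta^{\rm S}(p)\ge p_{[J]}\,(n-J)\ln\frac K{16n}.$$
*Consequently, $\Delta^{\rm S}_m\ge\dfrac\kappa4\ln\dfrac K{16n}$.*

*Proof.* We may assume $K\ge16n$. Let $t_i(k)$ be one plus the number of interferers of $k$ in the $i$-th most likely order. Set
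$$\sigma_k(i,1)=9^{t_i(k)}\quad(i\le J),\qquad\sigma_k(u,2)=\frac1{2n}\quad(u>J),$$
and let all other variances be zero.

Consider order $i\le J$ and any feasible diagonal profile. Let $\mathbf Y=\mathbf B_k-q_k(1)\mathbf h_{k,1}\mathbf h_{k,1}^H$. Then $\mathbb EY_{ii}\le9^{t_i(k)}/8$. By Cauchy-Schwarz,
$$y:=\mathbf h_{k,1}^H\mathbf Y^{-1}\mathbf h_{k,1}\ge|H_k(i,1)|^2/Y_{ii}.$$
So (5) gives
$$d_k(1)=\mathbb E\frac{y}{1+q_k(1)y}\ge\mathbb Ef(y)>\frac12 .$$
On the other hand, $d_k(a)<1/2$ for $a\ne1$. In these $J$ orders, every user therefore puts all his power on antenna 1 at the NE.

Splitting the power equally between antennas 1 and 2 loses at most $J\ln2$ on the first $J$ coordinates. By Lemma 2, it gains at least $(n-J)\ln((K-n)/(4n))$ on the others. The loss in each of the $J$ orders is thus at least $(n-J)\ln(K/(16n))$. In every other order the loss is nonnegative, because the profile used is feasible for the centralized problem.

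For the last claim take $J=\min\{m,\lfloor n/2\rfloor\}$. Then $p_{[J]}\ge J/m$ and $J(n-J)/m\ge\kappa/4$. ∎

*Achievability.* We will show that an order with a large loss must nearly agree with a few rankings that depend only on the channel. A random family of orders cannot contain many such orders, whatever the rankings are.

Let $\mathcal U$ be a set of users with $n$ rankings, one of which is the ranking by index. Given a decoding order and a coloring $\mathcal U\to\{1,\dots,n\}$, an *inversion* is a pair $j\prec k$ of the same color $u$ such that $j$ outranks $k$ in ranking $u$. For a probability vector $\nu$ on $\mathcal U$, its *weight* is $\nu_j\nu_k$.

**Lemma 6** *[Few orders are nearly sorted] Draw $\pi_1,\dots,\pi_m$ independently and uniformly. With probability at least $1-2^{-m}$, the following holds simultaneously for all $\mathcal U$, $\nu$ and rankings as above. Suppose that, for each $i$, we have $\delta_i\ge\max_k\nu_k$ and some coloring gives $\pi_i$ a total inversion weight of at most $\delta_i$. Then*
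$$\prod_{i=1}^m\frac1{\delta_i}\le K^{n-1}(6e^3n^2)^m .$$

The proof is in Appendix C.

**Theorem 4** *[Spatial game with $m$ orders] Draw $m$ orders independently and uniformly, and let $p$ be their empirical law. With probability at least $1-2^{-m}$,*
$$\Delta^{\rm S}(p)\le\kappa\ln K+\eta .$$

*Proof.* By (1), the loss is always at most $n\ln(1+K)$. This settles the cases $m\le n-1$ and $K\le n+1$, which we now exclude. Assume the conclusion of Lemma 6, and fix a channel and an NE.

*Step 1: splitting the loss among the receive dimensions.* Let $\mathcal A_u$ consist of $n+1$ users with the largest $g_k(u)$. Define $\mathcal A$, $\gamma_u$ and $\mathbf G$ as in Lemma 4, with $w_k=1$. Let
$$D_u=\sum_{k\notin\mathcal A}g_k(u),\qquad\mathbf D=\mathrm{Diag}(D_u),\qquad\mathbf G'=\sum_{k\notin\mathcal A}\mathbf H_k\mathbf H_k^H .$$
None of these depends on the order. We have $\mathbf G'\preceq\alpha\mathbf D$, where $\alpha=\sum_{u:D_u>0}G'_{uu}/D_u$ and $\mathbb E\alpha\le nn_t$.

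Fix an order and write $\mathbf B=\mathbf B^\pi$. Since feasible covariance matrices are at most $\mathbf I$,
$$C_{\rm sum}\le\mathbb E\ln|\mathbf B+\mathbf G+\mathbf G'|\le\mathbb E\ln|\mathbf B+\mathbf G+\mathbf D|+n\ln(1+nn_t).$$
Put $W_v=[\mathbf B^{-1}]_{vv}$ and $W'_v=[(\mathbf B+\mathbf G)^{-1}]_{vv}\le W_v$. Then
$$1+D_vW'_v\le(1+\gamma_vW_v')\Big(1+\frac{D_vW_v}{1+\gamma_vW_v}\Big).$$
Lemma 4 applies with $\theta=nn_t$, because $d_k(a)\le s_k\le n$. Together with (4) and Jensen's inequality, it gives
$$C_{\rm sum}-\mathbb E\ln|\mathbf B^\pi|\le\sum_v\ln(1+L_v^\pi)+n\ln(8n^3n_t^2),\qquad
L_v^\pi=D_v\,\mathbb E\frac{W_v}{1+\gamma_vW_v}.\tag{7}$$

Fix $v$ with $D_v>0$; the other terms of the sum vanish. Let $\mathcal U=\{k\notin\mathcal A:g_k(v)>0\}$ and $\nu_k=g_k(v)/D_v$. Write $L=L_v^\pi$. For $k\in\mathcal U$, apply (2) with $q=1$ and an antenna attaining $g_k(v)$. As $\mathbf B_k\preceq\mathbf B$ and $g_k(v)\le\gamma_v$, we get
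$$L\nu_k\le2s_k\le2n .\tag{8}$$

*Step 2: the price of a user is set by the dimensions he uses.* Let $M=28nn_t$. Say that $k$ *uses* $u$ if $g_k(u)>0$ and $q_k(a)\sigma_k(u,a)\ge g_k(u)/M$ for some $a$.

Suppose that $g_k(u)>0$ and $k$ does not use $u$. An antenna attaining $g_k(u)$ then has power below $1/M$. By (2) with $q=1/M$, we have $\varphi_u(g_k(u)/M)\le2s_k/M$. The dimensions not used by $k$ therefore contribute at most $14nn_ts_k/M=s_k/2$ to the right side of (3).

For the other dimensions, use $f(x)\le x$ and $\sum_aq_k(a)\sigma_k(u,a)\le g_k(u)$. This gives
$$s_k\le14\sum_{u\text{ used by }k}g_k(u)\,\mathbb E[\mathbf B_k^{-1}]_{uu}.\tag{9}$$

*Step 3: a large loss forces a nearly sorted order.* For each $u$, rank $\mathcal U$ by $g_k(u)/\nu_k$, breaking ties by index. Ranking $v$ is the ranking by index, since $g_k(v)/\nu_k$ is constant. The rankings do not depend on $\pi$.

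Let $\delta=1600n^2n_t/L$. By (8), $n\max_k\nu_k\le\delta/2$. We claim that every $k\in\mathcal U$ uses some $u$ for which the set
$$\mathcal E_u=\{j\in\mathcal U:\ j\prec k,\ j\text{ uses }u,\ j\text{ outranks }k\text{ in ranking }u\}$$
has $\nu(\mathcal E_u)\le\delta$.

Suppose not, and let $u$ be used by $k$. Each $j\in\mathcal E_u$ contributes to $\mathbf B_k$ a column $\sqrt{q_j(a)}\,\mathbf h_{j,a}$ whose entry $u$ has variance at least
$$\frac{g_j(u)}M\ge c_j:=\frac{\nu_j\,g_k(u)}{M\nu_k}.$$
Since $\nu(\mathcal E_u)-n\max_j\nu_j>\delta/2$, Lemma 2 gives $g_k(u)\,\mathbb E[\mathbf B_k^{-1}]_{uu}\le2M\nu_k/\delta$. Then (9) yields
$$s_k\le\frac{28nM\nu_k}{\delta}=\frac{784}{1600}L\nu_k,$$
which contradicts (8). The claim is proven.

Color each user with a dimension supplied by the claim. The total inversion weight is then at most $\sum_k\nu_k\delta=\delta$.

*Step 4: averaging over the orders.* The numbers $\delta_i=\min\{1,\,1600n^2n_t/L_v^{\pi_i}\}$ satisfy the hypotheses of Lemma 6. Moreover, $1+L_v^{\pi_i}\le1601n^2n_t/\delta_i$. Hence
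$$\frac1m\sum_{i=1}^m\ln(1+L_v^{\pi_i})\le\frac{n-1}m\ln K+\ln(9606\,e^3n^4n_t).$$
Sum over $v$ and use (7). Since $8\cdot9606\,e^3<8^7$, the loss is at most $\frac{n(n-1)}m\ln K+\eta$. ∎

## V. Comparison of the Two Games

In this section $n$ and $n_t$ are fixed and $K\to\infty$.

**Corollary 1** *[Size of the coordination signal]*

*(i) $\Delta_m^{\rm S}=O(1)$ if and only if $m=\Omega(\ln K)$.*

*(ii) Every law has $\Delta^{\rm ST}(p)\ge(n-1)\ln\ln K-O(1)$. The uniform law has $\Delta^{\rm ST}(p)\le n\ln\ln K+O(1)$, and so does some law on at most $K$ orders.*

*(iii) $\Delta_m^{\rm ST}=O(\ln\ln K)$ if and only if $m\ge K/(\ln K)^{O(1)}$.*

*Proof.* Part (i) follows from Theorems 3 and 4. Parts (ii) and (iii) follow from Theorems 1 and 2. ∎

The $\log_2K!$ bits of the full signal can thus be reduced to $\log_2\ln K+O(1)$ in the spatial game and to $(1-o(1))\log_2K$ in the space-time game, and no further. The same converses hold for the entropy of the signal. Indeed, a law of entropy $h$ nats has an order of probability at least $e^{-h}$. Then $r(p)\ge Ke^{-h}$, and Theorem 3 applies with $J=1$.

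**Corollary 2** *[Braess paradox] There are a law on at most $\lceil\ln K\rceil$ orders and a channel for which*
$$R^{\rm NE}_{\rm S}-R^{\rm NE}_{\rm ST}\ge(n-1)(\ln K-\ln\ln K)-O(1).$$
*For every law and every channel, this difference is at most $n\ln K+O(1)$.*

*Proof.* Take the law of Theorem 4 with $m=\lceil\ln K\rceil$. Its spatial loss is $O(1)$ on every channel. Its record number is at least $K/m$, so the channel built in Theorem 1 has the required space-time loss. The upper bound follows from Theorem 1, since $r(p)\le K$ and $R^{\rm NE}_{\rm S}\le C_{\rm sum}$. ∎

**Remark.** The examples have a large dynamic range, and a large loss cannot occur without a large sum-rate. In both games, (1) and $s_k\le R_k$ give
$$C_{\rm sum}-R^{\rm NE}\le n\ln(1+R^{\rm NE}/n).$$
The ratio $R^{\rm NE}/C_{\rm sum}$ therefore tends to one whenever the additive loss grows without bound. Our lower bounds are consistent with the high efficiency ratios reported in [1]. They show that those ratios do not translate into a constant gap to capacity.

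## VI. Conclusions

The amount of coordination needed by a selfish MIMO uplink depends strongly on the power constraint. If the constraint holds for each decoding order, then on the order of $\ln K$ orders are necessary and sufficient for a worst-case loss that does not grow with $K$. If users may move power between orders, the worst-case loss is governed by the record number of the law. It then grows at least like $(n-1)\ln\ln K$, and nearly $K$ orders are needed to reach that order of growth.

We have not closed the factor $n/(n-1)$ in Theorem 2 or the factor four between Theorems 3 and 4. Our families of orders are random rather than explicit. The converses also leave open what a base station can gain by tuning the law to the channel statistics.

## Appendix A

*Proof of Lemma 1.* The first part follows the arguments of [1].

(i) By Rosen's theorem [13], a game has an NE if its strategy sets are compact and convex and each utility is continuous and concave in the player's own strategy. This applies to both games restricted to diagonal matrices.

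The law of $\mathbf H_k$ is unchanged when its columns are multiplied by phases. Averaging over these phases and using concavity shows that replacing $\mathbf Q_k^\pi$ by its diagonal cannot reduce the utility of user $k$ (see also [14]). An NE of the restricted game is thus an NE of the full game. The same argument shows that $C_{\rm sum}$ is attained by diagonal matrices.

We next use the trace inequality of [15], which is Lemma 1 of [1]. If $\mathbf A_1',\mathbf A_1''\succ0$ and $\mathbf A_i',\mathbf A_i''\succeq0$ for $i\ge2$, then
$$\sum_i\mathrm{Tr}\Big\{(\mathbf A_i''-\mathbf A_i')\Big[\Big(\sum_{j\le i}\mathbf A_j'\Big)^{-1}-\Big(\sum_{j\le i}\mathbf A_j''\Big)^{-1}\Big]\Big\}\ge0,$$
with equality only if $\mathbf A_i'=\mathbf A_i''$ for all $i$.

Take two equilibria. For each order, let $\mathbf A_i'$ and $\mathbf A_i''$ be their matrices $\mathbf H_k\mathbf Q_k^\pi\mathbf H_k^H$ listed along $\prec$, with $\mathbf I$ added to the first. Adding the first-order optimality conditions of all users shows that the expectation of the left side, over $\pi$ and the fading, is at most zero. The matrices therefore coincide almost surely, and so do the sum-rates.

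Finally, the averages $\sum_\pi p_\pi\mathbf Q_k^\pi$ are feasible for the centralized problem. Concavity gives $R^{\rm NE}\le C_{\rm sum}$.

(ii) These are the Kuhn-Tucker conditions. If $\sigma_k\ne0$, some $d_k^\pi(a)$ is positive, so the price is positive and the budget is exhausted. Multiplying the conditions by the powers and summing gives the stated identities. If $\sigma_k=0$, take zero prices.

(iii) Let $\mathbf S=\mathbf I+\sum_k\mathbf H_k\boldsymbol\Omega_k\mathbf H_k^H$ for diagonal optimal $\boldsymbol\Omega_k$. Since $\mathbf B^\pi\succeq\mathbf B_k^\pi\succeq\mathbf I$, part (ii) gives
$$\mathbb E\,\mathrm{Tr}((\mathbf B^\pi)^{-1}\mathbf S)\le n+\sum_k\lambda_k^\pi .$$
Now use $\ln|\mathbf B^{-1}\mathbf S|\le n\ln(\mathrm{Tr}(\mathbf B^{-1}\mathbf S)/n)$ and Jensen's inequality. This is a variant of the duality bound of [4]. ∎

## Appendix B

### A. Proof of Lemma 2

We may take $\mathbf B=\mathbf I+\mathbf X\mathbf X^H$. Let $\mathbf x$ be row $u$ of $\mathbf X$, and let $\mathbf X'$ consist of the other rows. The Schur complement formula gives
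$$\frac1{[\mathbf B^{-1}]_{uu}}=1+\mathbf x(\mathbf I+\mathbf X'^H\mathbf X')^{-1}\mathbf x^H\ge\mathbf x\boldsymbol\Pi\mathbf x^H,$$
where $\boldsymbol\Pi$ is the orthogonal projection onto $\ker\mathbf X'$. Its corank is at most $n-1$.

Condition on $\mathbf X'$. The right side stochastically dominates $\sum_i\mu_iE_i$, where the $E_i$ are independent unit exponential variables and the $\mu_i$ are the eigenvalues of $\boldsymbol\Pi\,\mathrm{Diag}(c_j)\boldsymbol\Pi$. These lie in $[0,c]$, and their sum is at least $\beta c$, where
$$\beta=\sum_jc_j/c-(n-1)>1 .$$
By concavity, $\ln(1+x\mu_i)\ge(\mu_i/c)\ln(1+xc)$. Therefore
$$\mathbb E\frac1{\sum_i\mu_iE_i}=\int_0^\infty\prod_i\frac{dx}{1+x\mu_i}\le\int_0^\infty\frac{dx}{(1+xc)^\beta}=\frac1{\sum_jc_j-nc}.$$
The second claim follows from Hadamard's inequality $\ln|\mathbf B|\ge-\sum_u\ln[\mathbf B^{-1}]_{uu}$ and Jensen's inequality. ∎

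### B. Proof of Lemma 3

Fix an antenna $a$. Write $\mathbf h=\mathbf h_{k,a}$, $q_0=q_k(a)$ and $\mathbf Y=\mathbf B_k-q_0\mathbf h\mathbf h^H$. The matrix $\mathbf Y$ is independent of $\mathbf h$. Let $w=[\mathbf Y^{-1}]_{uu}$ and $W=[\mathbf B_k^{-1}]_{uu}\le w$.

*Proof of (2).* With $y=\mathbf h^H\mathbf Y^{-1}\mathbf h$, we have
$$q\,d_k(a)=\mathbb E\frac{qy}{1+q_0y}\ge\mathbb Ef(qy).$$
Assume $\sigma_k(u,a)>0$, and condition on $\mathbf Y$ and the entries of $\mathbf h$ other than $h_u$. Completing the square gives $y\ge w|h_u+c|^2$ for a constant $c$.

The density of $h_u$ is at most $1/(\pi\sigma_k(u,a))$. Hence $|h_u+c|^2/\sigma_k(u,a)$ stochastically dominates a uniform variable $U$ on $[0,1]$. Since $f(xU)\ge Uf(x)$,
$$\mathbb Ef(qy)\ge\tfrac12\,\mathbb Ef(q\sigma_k(u,a)w)\ge\tfrac12\,\varphi_u(q\sigma_k(u,a)).$$

*Proof of (3).* Put $\mathbf x=\sqrt{q_0}\,\mathbf h$. Then
$$q_0d_k(a)=\sum_u\mathbb E\,T_u,\qquad T_u=\frac{\mathrm{Re}\big(\bar x_u[\mathbf Y^{-1}\mathbf x]_u\big)}{1+\mathbf x^H\mathbf Y^{-1}\mathbf x}.$$
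It suffices to prove $\mathbb ET_u\le7\,\mathbb Ef(vW)$, where $v=q_0\sigma_k(u,a)$. We may assume $v>0$.

Condition as before, and write $x_u=\sqrt v\,\xi$ with $\xi\sim\mathcal{CN}(0,1)$. There are constants $c\in\mathbb C$ and $\rho>0$, with $vw\rho^2\ge1$, such that for $\zeta=\xi+c$,
$$[\mathbf Y^{-1}\mathbf x]_u=w\sqrt v\,\zeta,\qquad1+\mathbf x^H\mathbf Y^{-1}\mathbf x=vw(\rho^2+|\zeta|^2).$$
The Sherman-Morrison formula gives
$$vW=\frac{vw\rho^2}{\rho^2+|\zeta|^2}\ge\frac1{\rho^2+|\zeta|^2}.$$
By Jensen's inequality,
$$\mathbb Ef(vW)\ge\mathbb E\frac1{1+\rho^2+|\zeta|^2}\ge\frac1{2+\rho^2+|c|^2}.\tag{10}$$
Gaussian integration by parts, $\mathbb E[\bar\xi F]=\mathbb E[\partial F/\partial\xi]$, gives
$$\mathbb ET_u=\mathrm{Re}\,\mathbb E\frac{\bar\xi\zeta}{\rho^2+|\zeta|^2}=\mathbb E\frac{\rho^2}{(\rho^2+|\zeta|^2)^2}.$$

On the event $\rho^2+|\zeta|^2\ge1$, the last integrand is at most $2/(1+\rho^2+|\zeta|^2)$. This event contributes at most $2\,\mathbb Ef(vW)$.

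The complementary event is empty unless $\rho<1$, and it lies in the disc $|\zeta|<1$. On that disc the density of $\zeta$ is at most $e^{-\tau^2}/\pi$, where $\tau=(|c|-1)^+$. The integrand has integral $\pi$ over the plane, so this event contributes at most $e^{-\tau^2}$. When $\rho<1$,
$$2+\rho^2+|c|^2\le3+(1+\tau)^2\le5+2\tau^2\le5e^{\tau^2}.$$
By (10), the contribution is at most $5\,\mathbb Ef(vW)$. Removing the conditioning and summing over $u$ and $a$ proves (3). ∎

### C. Proof of Lemma 4

Since $|\mathcal A|\le n(n+1)$, we have $\mathbb E\,\mathrm{Tr}(\mathbf B^{-1}\mathbf G)\le n(n+1)\theta$. The first claim follows from
$$\ln|\mathbf I+\mathbf B^{-1}\mathbf G|\le n\ln\big(1+\mathrm{Tr}(\mathbf B^{-1}\mathbf G)/n\big)$$
and Jensen's inequality.

For the second, assume $\gamma_u>0$. Each of the $n+1$ users of $\mathcal A_u$ contributes to $\mathbf G$ a column whose entry $u$ has variance at least $\gamma_u$. Apply Lemma 2 with $c_j=c=\gamma_u$. ∎

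## Appendix C

### A. Proof of Lemma 5

Write $\mathsf H_l=\sum_{i\le l}1/i$. In a uniformly random order of $l$ ranked items, the record indicators are independent with means $1,1/2,\dots,1/l$ [16]. Their sum $Y$ therefore satisfies $\mathbb Ez^Y\le e^{(z-1)\mathsf H_l}$ for $z\ge1$.

*Lower bound.* A uniformly random ranking has $\mathsf H_K$ records on average under every order, so $r(p)\ge\mathsf H_K\ge\max\{1,\ln K\}$. The ranking that makes every user a record in the most likely order gives $r(p)\ge K/m$. Hence $\omega\le3r(p)$.

*Upper bound.* We may assume $m\le K$, since $b=1$ for all $m\ge K$. Split the users into $m$ nonempty groups of size at most $b$. Construct $m$ orders independently. In each, arrange the groups uniformly at random, and arrange the users within each group uniformly at random.

Given a ranking, rank the groups by their best members. A record must be a record within his own group, and his group must be a record among the groups. Let $X_i$ count the users that satisfy both conditions in order $i$. The vector $(X_i)$ depends only on the ranking of the groups and the rankings within them. There are at most $m!\,(b!)^m$ such types of ranking.

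Take $z=1+1/\mathsf H_b$. Conditioning on the arrangement of the groups gives
$$\mathbb Ez^{X_i}\le\mathbb E\,e^{\text{number of record groups}}\le e^{(e-1)\mathsf H_m}.$$
So for some choice of the $m$ orders, the sum of $z^{\sum_iX_i}$ over all types is at most $m!\,(b!)^me^{(e-1)m\mathsf H_m}$. Since $\ln z\ge1/(2\mathsf H_b)$, the empirical law of these orders satisfies
$$r(p)\le2\mathsf H_b\big(\ln m+b\ln b+(e-1)\mathsf H_m\big)\le6\,(b+\ln K)\ln^2(eb).\qquad∎$$

### B. Proof of Lemma 6

Relabel the colors so that ranking $n$ is the ranking by index.

*Unweighted sets.* A *configuration* is a nonempty set $\mathcal T$ of users together with $n-1$ further rankings of it. The number of configurations of size $t$ is
$$\binom Kt(t!)^{n-1}\le K^{(n-1)t}.$$
For a fixed configuration, let $I(\pi)$ be the smallest number of inversions of $\pi$ on $\mathcal T$ over all colorings. Put $x(\pi)=(t+I(\pi))/t^2$.

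An order of $\mathcal T$ with $I(\pi)=I$ is determined by three pieces of data:

- an optimal coloring, for which there are at most $n^t$ choices;
- the sequence of colors along the order, for which there are at most $n^t$ choices;
- for each user, the number of interferers of his color $u$ who outrank him in ranking $u$.

The last item determines the order within each color class, as one sees by inserting the users from the highest to the lowest. It consists of $t$ nonnegative integers with sum $I$, so there are at most $\binom{t+I}t\le(e(t+I)/t)^t$ choices.

Since $t!\ge(t/e)^t$, a uniformly random order satisfies
$$\Pr[I(\pi)=I]\le\Big(e^2n^2\,\frac{t+I}{t^2}\Big)^t .$$
There are at most $t^2\le e^t$ possible values of $I$. Hence $\mathbb E\big[(e^3n^2x(\pi))^{-t}\big]\le1$. By independence of the $m$ orders,
$$\mathbb E\sum_{\text{configurations}}\Big(K^{n-1}\prod_{i=1}^m3e^3n^2x(\pi_i)\Big)^{-t}\le\sum_{t\ge1}3^{-mt}\le2^{-m}.$$
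By Markov's inequality, with probability at least $1-2^{-m}$ every configuration satisfies
$$\prod_{i=1}^m\frac1{x(\pi_i)}\le K^{n-1}(3e^3n^2)^m.\tag{11}$$

*Weighted sets.* Fix orders satisfying (11), and take $\mathcal U$, $\nu$, rankings and numbers $\delta_i$ as in the lemma. Let $\tau=1/\max_k\nu_k$. Form $\mathcal T$ by including each user independently with probability $\tau\nu_k$, and restrict the rankings to $\mathcal T$.

The set $\mathcal T$ is nonempty, because a user of largest weight is always included. Also $\mathbb Et=\tau$, $\mathbb EI(\pi_i)\le\tau^2\delta_i$ and $1/\delta_i\le\tau$. Therefore
$$\mathbb E\Big[\frac1m\sum_i\frac{t+I(\pi_i)}{\delta_i}\Big]\le2\tau^2\le2\,\mathbb Et^2 .$$
Some realization of $\mathcal T$ thus has $\frac1m\sum_ix(\pi_i)/\delta_i\le2$. The arithmetic-geometric mean inequality gives $\prod_ix(\pi_i)\le2^m\prod_i\delta_i$. Combining this with (11) proves the lemma. ∎
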